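# A short proof of the SURE screening property for smoothed tensor screening

Claude

*Autonomous unpublished manuscript*

**Abstract:** Smoothed tensor screening (STS) scores each entry of a tensor predictor by its own marginal utility plus a multiple of the average utility of its neighbors. Min and Mai established its SURE screening property for a generic utility through a sequence of union bounds. We derive their theorem from one deterministic inequality. The proof uses no union bound and no auxiliary result. It also removes the factor $1+\omega$ from both probability bounds, where $\omega$ is the largest number of neighbors. An example shows that the resulting bounds are attained.

**MSC2020 subject classifications:** 62F07.

**Keywords and phrases:** Maximum norm, screening, SURE screening property, tensor.

## 1. Introduction

Predictors in imaging studies often come as tensors with far more entries than there are observations. Screening reduces such data to a manageable size by scoring the entries and discarding those with low scores. Common scores include the Pearson correlation [2], marginal likelihood estimates [3], the distance correlation [4] and the Kolmogorov statistic [5, 6]. A method has the SURE screening property if it retains every important variable with high probability.

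Marginal scores take no account of where an entry lies in the tensor. Min and Mai [7] therefore proposed smoothed tensor screening (STS), which also uses the scores of adjacent entries. Their main result, [7, Theorem 4.1], gives uniform concentration of the smoothed scores and the SURE screening property. Its proof, the only one known to us, works with the tail probability of one entry at a time. It takes a union bound to separate the entry from its neighborhood, a second over the neighbors and a third over the tensor. The last of these is then repeated for the screening property.

In this article, we replace all these steps with a single observation. An average of errors is no larger in absolute value than the largest error, so on every sample

$$
\text{largest smoothed error}\ \le\ (1+c)\times\text{largest marginal error},
$$

where $c$ is the smoothing weight. The hypothesis of the theorem already controls the right-hand side, and both conclusions follow in a few lines.

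Neither ingredient of the proof is new. That averaging does not increase the maximum norm is classical, and [1] gives a general form of this principle. That a ranking survives errors smaller than half a population gap is the standard argument for marginal screening; see [5, 6] and, for a recent instance, [8, Appendix C]. Our contribution is to apply these facts before taking any probabilities, which shortens the proof and sharpens the theorem.

Section 2 recalls the procedure. Section 3 states the theorem and examines its boundary cases and sharpness. Section 4 concludes, and the Appendix contains the proofs.

## 2. Background

### 2.1. Tensor notation

Let $\mathbf X\in\mathbb R^{p_1\times\cdots\times p_R}$ be a predictor with $p=\prod_{r=1}^R p_r\ge 2$ entries, indexed by $\mathcal J=(j_1,\dots,j_R)$. Let $\mathcal D$ index the entries on which the conditional distribution of the response $Y$ given $\mathbf X$ depends. The neighbors of $\mathcal J$ form the nonempty set

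$$
\Omega_{\mathcal J}=\{\mathcal I\ne\mathcal J:\ |i_r-j_r|\le 1,\ r=1,\dots,R\},
$$

and we write $\omega=\max_{\mathcal J}|\Omega_{\mathcal J}|$.

### 2.2. Smoothed tensor screening

Let $\phi_{n\mathcal J}$ be a marginal utility computed from $n$ observations, and let $\phi_{\mathcal J}$ be its population value. For a weight $c\ge0$, the smoothed utilities of [7] are

$$
\phi^{\mathrm{Smooth}}_{n\mathcal J}=\phi_{n\mathcal J}+\frac{c}{|\Omega_{\mathcal J}|}\sum_{\mathcal I\in\Omega_{\mathcal J}}\phi_{n\mathcal I},
\qquad
\phi^{\mathrm{Smooth}}_{\mathcal J}=\phi_{\mathcal J}+\frac{c}{|\Omega_{\mathcal J}|}\sum_{\mathcal I\in\Omega_{\mathcal J}}\phi_{\mathcal I}.
$$

Given a positive integer $d_n$, STS retains every index whose smoothed utility is one of the $d_n$ largest values, counted with multiplicity. That is,

$$
\widehat{\mathcal S}^{\mathrm{Smooth}}_\phi(d_n)=\left\{\mathcal J:\ \phi^{\mathrm{Smooth}}_{n\mathcal I}>\phi^{\mathrm{Smooth}}_{n\mathcal J}\text{ for fewer than } d_n \text{ indices } \mathcal I\right\}.
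\tag{2.1}
$$

Section 3.2 also covers the variant in which ties at the cutoff are broken.

## 3. Theoretical properties

### 3.1. The generic theorem

Denote the largest marginal error by

$$
\Delta_n=\max_{\mathcal J}|\phi_{n\mathcal J}-\phi_{\mathcal J}|.
$$

We work under the two conditions of [7].

**Condition (T1).** *For some set $\mathcal S_1\supseteq\mathcal D$,*

$$
\delta:=\min_{\mathcal J\in\mathcal S_1}\phi^{\mathrm{Smooth}}_{\mathcal J}-\max_{\mathcal J\notin\mathcal S_1}\phi^{\mathrm{Smooth}}_{\mathcal J}>0.
$$

**Condition (T2).** *For some constant $\epsilon_*>0$ and some decreasing function $\zeta_n$,*

$$
\operatorname{pr}(\Delta_n>\epsilon)\le p\,\zeta_n(\epsilon)\qquad\text{whenever } 0<\epsilon<\epsilon_*.
$$

**Theorem 3.1.** *Assume Condition (T2), and fix any $\epsilon_0\in(0,\epsilon_*)$.*

*(i) For every $0<\epsilon<\epsilon_*$, and in particular for every $0<\epsilon<\epsilon_0$,*

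$$
\operatorname{pr}\left\{\max_{\mathcal J}\left|\phi^{\mathrm{Smooth}}_{n\mathcal J}-\phi^{\mathrm{Smooth}}_{\mathcal J}\right|>(1+c)\epsilon\right\}\le p\,\zeta_n(\epsilon).
$$

*(ii) Assume also Condition (T1) and $d_n\ge|\mathcal S_1|$. With $\epsilon_1=\min\{\epsilon_0,\delta/(2(1+c))\}$,*

$$
\operatorname{pr}\left\{\mathcal D\subseteq\widehat{\mathcal S}^{\mathrm{Smooth}}_\phi(d_n)\right\}\ge1-p\,\zeta_n(\epsilon_1).
$$

Theorem 4.1 of [7] asserts these two bounds for some $\epsilon_0>0$, with $p(1+\omega)$ in place of $p$. It is therefore contained in Theorem 3.1. When every $p_r\ge3$, the factor saved is $1+\omega=3^R$.

The proof also needs less than the earlier one. The argument in [7, Appendix A.1] invokes the entrywise bound $\operatorname{pr}(|\phi_{n\mathcal J}-\phi_{\mathcal J}|>\epsilon)\le\zeta_n(\epsilon)$. Such a bound is usually available in applications, but it is stronger than Condition (T2), as Example 1(a) below shows. We use Condition (T2) only as stated.

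### 3.2. Boundary cases and sharpness

The statement in [7] can be read more strictly in two ways. First, the symbol $\epsilon_0$ is used there both in Condition (T2) and for the constant whose existence the theorem asserts, so one might require $\epsilon_0=\epsilon_*$. Second, one might break ties so as to retain no more than $d_n$ indices. The same proof handles both readings. We write $\zeta_n(t-)$ for the left limit of $\zeta_n$ at $t$.

**Corollary 3.1.** *Assume Conditions (T1) and (T2) and $d_n\ge|\mathcal S_1|$, and put $\epsilon_2=\min\{\epsilon_*,\delta/(2(1+c))\}$. Whether ties are retained or broken by an arbitrary rule, STS retains all of $\mathcal D$ with probability at least $1-p\,\zeta_n(\epsilon_2-)$.*

The functions $\zeta_n$ given in [7] for the t-statistic, the marginal likelihood estimator and the distance correlation are all continuous. For them the left limit is simply $\zeta_n(\epsilon_2)$.

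Part (a) of the next example shows that Theorem 3.1 is sharp. Part (b) shows that, under either stricter reading, the left limit cannot be dropped for a general $\zeta_n$, even if the factor $1+\omega$ is restored.

**Example 1.** Take $R=1$, $p=4$, $c=\omega=2$, $d_n=2$, $\mathcal D=\{1\}$ and $\mathcal S_1=\{1,2\}$. For a statistic $T\in[0,2]$, let

$$
\phi=(8,2,2,2),\qquad \phi_n=(8-T,\ 2-T,\ 2+T,\ 2+T).
$$

Smoothing gives

$$
\phi^{\mathrm{Smooth}}=(12,12,6,6),\qquad \phi_n^{\mathrm{Smooth}}=(12-3T,\ 12-T,\ 6+T,\ 6+3T).
$$

Thus $\Delta_n=T$, the largest smoothed error is $3T$, and $\delta/(2(1+c))=1$. Rule (2.1) retains index 1 exactly when $T\le1$.

(a) Let $T$ be uniform on $[0,2]$. Take $\epsilon_*=2$, $\epsilon_0=1$ and $\zeta_n(\epsilon)=(2-\epsilon)/8$ on $(0,2)$. Then $\operatorname{pr}(T>\epsilon)=p\,\zeta_n(\epsilon)$, so Condition (T2) and both conclusions of Theorem 3.1 hold with equality. Each entrywise tail probability equals $4\zeta_n(\epsilon)$, which exceeds $\zeta_n(\epsilon)$.

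(b) Let $\zeta_n(\epsilon)=1\{\epsilon<1\}+e^{-\epsilon}/12$, and consider two cases.

- If $T\equiv2$ and $\epsilon_*=1$, the smoothed utilities are $(6,10,8,12)$, and index 1 is never retained.
- If $T\equiv1$ and $\epsilon_*=2$, they are $(9,11,7,9)$, and index 1 is never retained when ties go to the larger index.

In both cases Condition (T2) holds and $\epsilon_2=1$, yet $1-p(1+\omega)\zeta_n(\epsilon_2)=1-e^{-1}>0$.

## 4. Conclusion

The generic theory of STS rests on the single event $\{\Delta_n\le\epsilon\}$, which involves neither the neighborhoods nor the weight. This is why the number of neighbors does not enter the probability bounds.

For the same reason, the guarantee is uniform in the weight. On this one event, rule (2.1) retains $\mathcal D$ for every $c$ at which Condition (T1) holds with $|\mathcal S_1|\le d_n$ and $\delta\ge2(1+c)\epsilon$. A weight chosen from these values by cross-validation is therefore covered at no further cost in probability.

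## Appendix A: Proofs

### A.1. Proof of Theorem 3.1

For every $\mathcal J$, the triangle inequality gives

$$
\left|\phi^{\mathrm{Smooth}}_{n\mathcal J}-\phi^{\mathrm{Smooth}}_{\mathcal J}\right|
\le\Delta_n+\frac{c}{|\Omega_{\mathcal J}|}\sum_{\mathcal I\in\Omega_{\mathcal J}}\Delta_n=(1+c)\Delta_n.
\tag{A.1}
$$

Hence the event in (i) implies $\Delta_n>\epsilon$, and Condition (T2) proves (i).

For (ii), since $0<\epsilon_1<\epsilon_*$, Condition (T2) gives $\Delta_n\le\epsilon_1$ with probability at least $1-p\,\zeta_n(\epsilon_1)$. On this event, Condition (T1) and (A.1) yield

$$
\phi^{\mathrm{Smooth}}_{n\mathcal J}-\phi^{\mathrm{Smooth}}_{n\mathcal I}\ \ge\ \delta-2(1+c)\Delta_n\ \ge\ 0
\qquad\text{for all }\mathcal J\in\mathcal S_1,\ \mathcal I\notin\mathcal S_1.
\tag{A.2}
$$

So a member of $\mathcal S_1$ can be strictly outscored only by the other $|\mathcal S_1|-1<d_n$ members. Therefore $\mathcal D\subseteq\mathcal S_1\subseteq\widehat{\mathcal S}^{\mathrm{Smooth}}_\phi(d_n)$. $\square$

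### A.2. Proof of Corollary 3.1

Let $0<\epsilon<\epsilon_2$. With probability at least $1-p\,\zeta_n(\epsilon)$ we have $\Delta_n\le\epsilon$, and then (A.2) holds with its last inequality strict. The members of $\mathcal S_1$ then occupy the first $|\mathcal S_1|\le d_n$ places, however ties are treated. Letting $\epsilon\uparrow\epsilon_2$ gives the bound. $\square$
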